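# Dual Averaging Escapes Saddle Points in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent from a random initial point can need exponential time to get past saddle points. Existing polynomial guarantees for stochastic gradient methods either add isotropic noise or assume that the sampling noise acts along directions of negative curvature. Jelassi and Defazio observed that their optimizer, Modernized Dual Averaging (MDA), is SGD with momentum (SGD+M) plus a decaying pull toward the initial point. They suggested that this pull is why it can succeed where SGD+M fails. We prove that the pull can give an exponential advantage. On every analytic loss that confines its iterates, randomly initialized MDA reaches an approximate second-order stationary point in polynomial time. No noise is added to the iterates, and the sampling noise may be degenerate or zero. We only perturb the scalar step sizes and momentum parameters, by an amount that may be exponentially small. With the same initialization and parameters, SGD+M needs $2^d$ steps on a polynomial of degree six in $d$ variables.

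## 1 Introduction

A first-order method for a non-convex loss should avoid saddle points as well as make the gradient small. Random initialization achieves this in the limit (Lee et al., 2016), but it does not achieve it quickly (Du et al., 2017). While gradient descent waits at one saddle, it contracts the directions that it will need at the next. The randomness of the initial point is used up, and the waiting times grow geometrically. The standard remedy is to keep adding fresh random vectors.

Jelassi and Defazio (2020) introduced MDA and reported that it trains models on which SGD+M performs poorly. They showed that the two methods differ only by a decaying $L_2$-regularization centered at the initial point $x_0$, and proposed this term as the explanation. Their convergence theorem, however, gives a first-order guarantee of the same kind as that of SGD+M. This leaves open whether the regularization brings any provable benefit.

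In this paper we show that it does. Because MDA keeps referring to $x_0$, the randomness of $x_0$ is never used up, and a single random vector serves for every saddle on the trajectory. The difficulty is that the trajectory itself depends on $x_0$. A loss could conceivably steer each initial point to a saddle at which the pull toward that point is useless. We prove that analytic losses cannot do so.

### Contributions

- *Polynomial-time convergence to second-order stationary points.* Theorem 3.1 applies to the MDA algorithm as published, with scaling $\sqrt{k+1}$ and step sizes close to $1/\sqrt T$. It makes no assumption on the covariance of the gradient noise. To our knowledge, it is the first such guarantee on a general class of losses for a method that only combines sampled gradients with weights fixed in advance.
- *An exponential separation from SGD+M.* Theorem 4.1 gives a polynomial on which MDA approaches the global minimum in polynomial time. SGD+M needs exponential time for every small-step schedule, even with a schedule of ordinary weight decay. The centering at $x_0$ is therefore essential.

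### Related Work

**Dual averaging.** The method is due to Nesterov (2009), and its double averaging form to Nesterov and Shikhman (2015). Liu et al. (2025) proved first-order rates for stochastic dual averaging on smooth non-convex problems without bounded iterates. Those rates match the rates of SGD. Pethick et al. (2026) use dual averaging to interpret weight decay in recent optimizers.

**Escaping saddle points.** Polynomial guarantees are known with injected noise (Ge et al., 2015; Jin et al., 2017, 2021) and with an explicit search for negative curvature (Allen-Zhu and Li, 2018). For SGD without injected noise, they require the sampling noise to be correlated with negative curvature (Daneshmand et al., 2018) or dispersive (Fang et al., 2019). Such conditions fail for exact gradients, and at saddles where a symmetry makes every sample gradient orthogonal to the unstable directions. These works have much better exponents than ours. We use the two-point comparison of Jin et al. (2017) in one step, and our hard instance is a polynomial version of the chain of Du et al. (2017).

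**Random centers.** Deforming a problem toward a random point to avoid degeneracy goes back to Chow et al. (1978). Ziyin et al. (2025) show that weight decay with a random center removes reflection symmetries from a loss. We bound the running time of an optimizer that has such a center.

**Lines in thin sets.** Our key geometric step is a Kakeya-type estimate. Its proof follows Katz and Rogers (2018) in combining a semialgebraic selection with a Jacobian that is polynomial along lines. Dvir and Wigderson (2011) use a related principle to recover randomness from dependent variables over finite fields.

## 2 Dual averaging remembers its initial point

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E_{\xi}[f(x,\xi)].$$
A point $x$ is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\epsilon I$.

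> **Algorithm 1: MDA** (Jelassi and Defazio, 2020)
>
> **Input:** initial point $x_0$, step sizes $\eta_k$, momentum parameters $c_k$. Set $s_{-1}=0$.
>
> **For** $k=0,\dots,T-1$, with $\beta_k=\sqrt{k+1}$ and a fresh sample $\xi_k$:
>
> 1. $s_k=s_{k-1}+\eta_k\beta_k\nabla f(x_k,\xi_k)$
> 2. $z_{k+1}=x_0-s_k/\beta_k$
> 3. $x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1}$

**Connection with SGD+M.** Put $z_0=x_0$, $v_k=x_k-z_k$, $\mu_k=1-c_{k+1}$ and $\delta_k=1-\beta_{k-1}/\beta_k$. Note that $\delta_k\le1/(2k)$ for $k\ge1$. The algorithm becomes
$$
\begin{aligned}
z_{k+1}&=z_k-\eta_k\nabla f(z_k+v_k,\xi_k)-\delta_k(z_k-x_0),\\
v_{k+1}&=\mu_k\,(v_k+z_k-z_{k+1}).
\end{aligned}\tag{1}
$$
Deleting the term in $\delta_k$ gives SGD+M in its averaging form.

**Simulating SGD along a line.** We call the sequence $(\eta_i,\mu_i)$ a *schedule*. For special schedules, (1) runs plain SGD from a prescribed point on the segment between $z_k$ and $x_0$. These schedules are used only in the analysis.

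**Proposition 2.1.** *Fix $k\ge1$, $\eta>0$ and $t\in[0,1)$, and let $\gamma_i=(1-t)\beta_i/\beta_{k-1}$. For $i\ge k$ define*
$$
\eta_i^*=\begin{cases}2\eta/\gamma_i& i-k\in\{2,4,\dots\},\\0&\text{otherwise,}\end{cases}
\qquad
\mu_i^*=\begin{cases}\dfrac{\gamma_i-1}{\beta_i/\beta_{i-1}-1}& i-k\text{ odd},\\0&\text{otherwise.}\end{cases}
$$
*Run (1) with this schedule from any state $(z_k,v_k)$. Then $x_{k+2}=(1-t)z_k+tx_0$, and*
$$x_{i+2}=x_i-2\eta\nabla f(x_i,\xi_i)\qquad\text{for }i-k\in\{2,4,\dots\}.\tag{2}$$

*Proof.* Let $y_i=x_0+\gamma_{i-1}(z_i-x_0)$. Then $y_k=(1-t)z_k+tx_0$, and (1) gives $y_{i+1}=y_i-\gamma_i\eta_i^*\nabla f(x_i,\xi_i)$. If $i-k$ is odd, then $v_i=0$ and $\eta_i^*=0$, so
$$v_{i+1}=\mu_i^*(z_i-z_{i+1})=(\gamma_i-1)(z_{i+1}-x_0).\tag{3}$$
Hence $x_{i+1}=y_{i+1}$ for these $i$, and both claims follow. ∎

The construction needs $\beta_i\ne\beta_{i-1}$, so it has no counterpart for SGD+M.

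## 3 Convergence analysis

Let $B\ge2$ and $1\le R\le B$, and write $\mathcal B=\{x\in\mathbb R^d:\|x\|\le R\}$.

**Assumption 1 (Analytic losses).** Each $f(\cdot,\xi)$ is differentiable on $\mathbb R^d$. On $\{x\in\mathbb C^d:\operatorname{dist}(x,\mathcal B)<2/B\}$ it has a holomorphic extension of modulus at most $B$.

For a suitable $B$, this covers polynomial losses and finite training sets for networks built from tanh, GELU and softmax units. The constant $B$ may grow exponentially with depth.

**Assumption 2 (Random initial point and perturbed schedule).** The point $x_0$ lies in $\mathcal B$ and has a density bounded by $B^d$. Each $\eta_k$ is uniform on $[(1-\kappa)\eta,\eta]$, and each $c_k$ is uniform on $[(1-\kappa)c,c]$. These variables and the samples are mutually independent.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold with $c\in(0,1]$, $T\ge3$, $\eta=1/\sqrt T$ and $0<\kappa\le1/T$. Let $\epsilon,p\in(0,1]$, and suppose that*
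$$T\ \ge\ \Big(\frac{d\,B\,\log(1/\kappa)}{c\,\epsilon\,p}\Big)^{C_0}.$$
*Run MDA for $T$ steps, and let $K$ be an independent uniform integer in $[T/2,T]$. Then*
$$\mathbb P\big(z_0,\dots,z_T\in\mathcal B\ \text{ and }\ x_K\text{ is not an }\epsilon\text{-SOSP}\big)\le p.$$
*Suppose in addition that $\|x_0\|\le R-1$ and that*
$$\langle\nabla f(x),x\rangle\ge1\quad\text{whenever }R-1\le\|x\|\le R.\tag{4}$$
*Then $x_K$ is an $\epsilon$-SOSP with probability at least $1-p$.*

With $\kappa=1/T$, the theorem applies once $T$ exceeds a polynomial in $dB/(c\epsilon p)$. Since only $\log(1/\kappa)$ appears, the choice $\kappa=2^{-d}/T$ also gives polynomial time. Setting $\kappa=0$ would give exactly the parameters in the theorem of Jelassi and Defazio. Theorem 3.1 is thus a smoothed analysis of that method, in the spirit of Spielman and Teng (2004), in which the loss is left unperturbed.

When all approximate SOSPs are nearly optimal, the conclusion is a global guarantee. Landscapes of this kind arise in phase retrieval (Sun et al., 2018) and matrix sensing (Ge et al., 2017).

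The proof, in Appendices A and B, has four steps. Suppose that MDA stays near a saddle for a non-negligible fraction of the schedules in Assumption 2.

1. By a quantitative form of analytic continuation, it also stays there, for a somewhat shorter time, under the schedules of Proposition 2.1.
2. Plain SGD therefore stays near the saddle from each of $d+1$ points on a line through $x_0$.
3. The points from which plain SGD stays near a saddle lie in a set of exponentially small volume and polynomial degree. This set does not depend on $x_0$.
4. The lines that meet such a set in $d+1$ points with the prescribed spacing can reach only an exponentially small set of points $x_0$.

The last step holds for every possible position of the iterate. It therefore does not matter how the trajectory has depended on $x_0$.

## 4 Comparison with SGD+M

For $x\in\mathbb R^d$, let $q_i$ be the square of its $i$-th coordinate, and put $q_0=1$. Define the polynomial
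$$F(x)=\sum_{i=1}^d\Big[(1-q_i)^2+20\,q_i(1-q_{i-1})^2\Big],$$
which has degree six and minimum value $0$. We use exact gradients, and allow SGD+M an arbitrary schedule of weight decay $\alpha_k\in[0,1]$:
$$z_{k+1}=z_k-\eta_k\big(\nabla F(x_k)+\alpha_kx_k\big),\qquad x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1},\qquad z_0=x_0.\tag{5}$$

**Theorem 4.1.** *Let $\mathcal Q=[-1/40,1/40]^d$.*

*(i) Let $x_0\in\mathcal Q$. Let the parameters in (5) be arbitrary, possibly random or adaptive, subject to $0<c_{k+1}\le1$ and $0\le\eta_k\le c_{k+1}/1000$. Then no $x_k$ with $k\le2^d$ is a $\frac1{20}$-SOSP. Moreover, $F(x_k)\ge0.49\,d$ for all $k\le2^{d/2}$.*

*(ii) Let $x_0$ be uniform on $\mathcal Q$, and let $\epsilon\le1/20$. Run MDA with the schedule of Theorem 3.1 and $\kappa=1/T$. If $T\ge(2d/(c\epsilon p))^{C_1}$, where $C_1$ is an absolute constant, then $F(x_K)\le22\,d\,\epsilon^2$ with probability at least $1-p$.*

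For $T\ge(2000/c)^2$, every schedule used in (ii) is allowed in (i). The two methods can thus be given identical inputs, and the gap between them is due to the term $\delta_k(z_k-x_0)$ alone. The proof is in Appendix C.

## 5 Scope of the results

- The exponent $C_0$ is large and we have not optimized it. With injected isotropic noise and exact gradients, the dependence on $d$ is only polylogarithmic.
- We do not treat the unperturbed schedule $\kappa=0$, or losses that are smooth but not analytic.
- The results are in exact arithmetic. The lower bound does not cover large step sizes or adaptive methods such as Adam.

## 6 Conclusion

The decaying regularization in dual averaging changes the worst-case time to pass saddle points from exponential to polynomial. It does so because it is centered at the random initial point, and regularization toward the origin does not have this effect. This gives a precise sense in which the hypothesis of Jelassi and Defazio is correct. Whether the same mechanism accounts for their results on language models is an empirical question that we leave open.

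---

## Appendix

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $|E|$ for the Lebesgue measure of a set $E$. The open polydisc is $\mathbb D_r^m=\{w\in\mathbb C^m:|w|_\infty<r\}$. The letter $C$ denotes absolute constants.

We use two standard facts from real algebraic geometry (Basu et al., 2006). The second combines block quantifier elimination (Chapter 14) with the bound on the number of components of sign conditions (Chapter 7).

**Fact 1.** A semialgebraic map on a semialgebraic set $\Omega\subset\mathbb R^d$ is $C^1$ on an open set $\Omega^\circ\subset\Omega$ with $|\Omega\setminus\Omega^\circ|=0$.

**Fact 2.** Let $m,N\ge2$. Consider a prenex formula with at most two quantifier blocks, at most $m$ variables, and at most $m$ polynomial inequalities of degree at most $N$. The set that it defines has at most $N^{m^C}$ connected components.

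## A Orbits that stay near a saddle point

### A.1 Extending a bound to other parameter values

The first lemma transfers a bound on orbits from a small set of parameters to a whole interval. No bound on the orbits outside the small set is assumed.

**Lemma A.1.** *Let $A$ be an $m\times m$ diagonal matrix with non-negative entries. Let $G_0,\dots,G_{J-1}:\mathbb D_r^m\times\mathbb D_1^1\to\mathbb C^m$ be holomorphic with $|G_j|_\infty\le\nu$. Fix $w_0$ and set*
$$w_{j+1}(\zeta)=Aw_j(\zeta)+G_j(w_j(\zeta),\zeta).$$
*Let $0<\theta\le1/8$, and let $E\subset[0,\theta]$ be compact with $|E|>0$. Suppose that $|w_j(\zeta)|_\infty\le b$ for all $\zeta\in E$ and $0\le j\le J$, and that*
$$b':=3b+2J\nu/\theta<r/(4m).$$
*Then $|w_j(\zeta)|_\infty\le b'$ for all $\zeta\in[0,1-4\theta]$ and all $j\le\theta J/\log(40/|E|)$.*

*Proof.* **Nodes.** The map $\zeta\mapsto|E\cap[0,\zeta]|$ is 1-Lipschitz and sends $E$ onto $[0,|E|]$. Let $\varphi$ be the golden ratio. For $i\ge0$, choose $\zeta_i\in E$ whose image is $|E|$ times the fractional part of $i\varphi$. Since $\operatorname{dist}(l\varphi,\mathbb Z)\ge1/(3l)$ for all $l\ge1$, any $l+1$ consecutive nodes are $|E|/(3l)$-separated.

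Fix $L\ge1$. For a scalar function $g$ on $\{\zeta_0,\dots,\zeta_L\}$, use divided differences to define
$$D_l(g)=\max_{0\le i\le L-l}\big|g[\zeta_i,\dots,\zeta_{i+l}]\big|,\qquad \|g\|_\sigma=\sum_{l=0}^L\sigma^lD_l(g).$$
The Leibniz rule for divided differences gives $\|g\tilde g\|_\sigma\le\|g\|_\sigma\|\tilde g\|_\sigma$. By the Lagrange formula and the separation of the nodes, for $l\ge1$,
$$D_l(g)\le\max|g|\,\Big(\frac{3l}{|E|}\Big)^l\sum_{i=0}^l\frac1{i!\,(l-i)!}\le\max|g|\,\Big(\frac{6e}{|E|}\Big)^l.\tag{6}$$

**A linear estimate.** Let $\varrho=(|E|/40)^{1/J}$ and $\sigma_j=\sigma\varrho^j$, where $0\le\sigma\le1-2\theta$. Fix a coordinate, with diagonal entry $a$. Let $u_j$ and $g_j$ be that coordinate of $w_j(\zeta)$ and of $G_j(w_j(\zeta),\zeta)$, so that $u_{j+1}=au_j+g_j$.

Fix an order $l$. If $a\varrho^l\le1$, then
$$\sigma_{j+1}^lD_l(u_{j+1})\le\sigma_j^lD_l(u_j)+\sigma_j^lD_l(g_j).$$
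If $a\varrho^l>1$, then $a>1$, and the identity $u_j=(u_{j+1}-g_j)/a$ gives
$$\sigma_j^lD_l(u_j)\le\sigma_{j+1}^lD_l(u_{j+1})+\sigma_j^lD_l(g_j).$$
Iterate forward from time $0$ in the first case and backward from time $J$ in the second. Summing over $l$ yields
$$\|u_j\|_{\sigma_j}\le\|u_0\|_{\sigma_0}+\|u_J\|_{\sigma_J}+\sum_{i<J}\|g_i\|_{\sigma_i}\le3b+\sum_{i<J}\|g_i\|_{\sigma_i}.\tag{7}$$
Here we used that $u_0$ is constant, and that $\|u_J\|_{\sigma_J}\le2b$ by (6).

**Closing the estimate.** Let $W(\sigma)$ be the maximum of $\|u_j\|_{\sigma_j}$ over all times and coordinates. Suppose that $W(\sigma)\le r/(4m)$. The identity function satisfies $\|\zeta\|_{\sigma_i}\le1-\theta$. Expanding $G_i$ in its Taylor series and using Cauchy's inequalities, we get
$$\|g_i\|_{\sigma_i}\le\nu\,\big(1-\tfrac1{4m}\big)^{-m}\theta^{-1}\le2\nu/\theta.$$
By (7), $W(\sigma)\le b'<r/(4m)$. Since $W$ is continuous and $W(0)\le b$, it follows that $W(1-2\theta)\le b'$. This holds for every $L$.

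**Continuation.** Take $\sigma=1-2\theta$ and $j\le\theta J/\log(40/|E|)$. Then $\sigma_j\ge(1-2\theta)e^{-\theta}\ge1-3\theta$. The Newton series
$$\tilde w_j(\zeta)=\sum_{l\ge0}w_j[\zeta_0,\dots,\zeta_l]\prod_{i<l}(\zeta-\zeta_i)$$
therefore converges uniformly, with $|\tilde w_j|_\infty\le b'$, on the convex open set
$$\{\zeta\in\mathbb C:\ |\zeta-\zeta'|<1-3\theta\text{ for all }\zeta'\in[0,\theta]\}.$$
This set contains $[0,1-4\theta]$, and hence $E$. The functions $\tilde w_j$ satisfy the recursion at all the nodes, which accumulate in $E$. By the identity theorem they satisfy it throughout the set, so $\tilde w_j=w_j$ there. ∎

### A.2 The set of trapped initial points

Call $S\subset\mathbb R^d$ an *$N$-set* if, after a rigid motion, it has the form $P([-1,1]^d)+[-\varepsilon,\varepsilon]^d$. Here $\varepsilon>0$ and $P$ is a real polynomial map of degree at most $N$.

**Lemma A.2.** *Let $A=\operatorname{diag}(a_1,\dots,a_d)$ have positive entries, the largest being $a_1>1$. Let $G_j:\mathbb D_r^d\to\mathbb C^d$ be holomorphic and real at real points, with $|G_j|_\infty\le\nu$. Suppose that $r\le1/8$ and $J\nu\le r/16$, and let $N\ge2$ be an integer with $2^N\le a_1^J$. Then there is an $N$-set $S$ with $|S|\le2^{-N}$ that contains every real $w_0$ whose orbit $w_{j+1}=Aw_j+G_j(w_j)$ satisfies $\max_{j\le J}|w_j|_\infty\le r/8$.*

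*Proof.* Following Shilnikov (1967), we prescribe the unstable coordinates at time $J$ and the other coordinates at time $0$. For $y\in\mathbb D^d_{r/4}$, consider the equations
$$
w_j^{(l)}=\begin{cases}
a_l^{\,j}\,y^{(l)}+\sum_{i<j}a_l^{\,j-1-i}G_i^{(l)}(w_i)&\text{if }a_l\le1,\\[2pt]
a_l^{\,j-J}y^{(l)}-\sum_{j\le i<J}a_l^{\,j-1-i}G_i^{(l)}(w_i)&\text{if }a_l>1.
\end{cases}
$$
Every power of $a_l$ that appears is at most one. By Cauchy's estimate, $G_i$ is $(2\nu/r)$-Lipschitz for $|\cdot|_\infty$ on $\{|w|_\infty\le r/2\}$. The right side is therefore a contraction of the set of sequences bounded by $r/2$.

Its fixed point is an orbit, whose initial point we call $\Psi(y)$. As a uniform limit of Picard iterates, $\Psi$ is holomorphic, real at real points, and bounded by $r/2$. By uniqueness, every $w_0$ in the statement lies in $\Psi(Y)$, where $Y=[-r/8,r/8]^d$.

Let $P$ be the Taylor polynomial of $\Psi$ of degree $N$, and let $\varepsilon=2^{-N}r$. On $Y$ we have
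$$|\Psi-P|_\infty\le\sum_{l>N}2^{-l}r/2=\varepsilon/2.$$
Thus $S=P(Y)+[-\varepsilon,\varepsilon]^d$ is an $N$-set containing $\Psi(Y)$. Each of its points is within $3\varepsilon/2$ of $\Psi(Y)$.

Suppose that two points of $S$ differ by $\tau e_1$. There are then two orbits bounded by $r/2$ whose difference $\Delta_j$ satisfies $|\Delta_0-\tau e_1|_\infty\le3\varepsilon$. The Lipschitz bound gives
$$|\Delta_J-A^J\Delta_0|_\infty\le\big((a_1+2\nu/r)^J-a_1^J\big)|\Delta_0|_\infty\le\tfrac14a_1^J|\Delta_0|_\infty.$$
Looking at the first coordinate, we obtain $r\ge a_1^J(\frac34|\tau|-\frac{15}4\varepsilon)$. Hence $|\tau|\le7\varepsilon\le2^{-N}$. Since $S$ lies in a cube of side one, Fubini's theorem gives $|S|\le2^{-N}$. ∎

### A.3 Lines through a thin set

**Lemma A.3.** *Let $S$ be an $N$-set with $N\ge2$. Let $T>d$ and $t_i=i/T$. Define*
$$\Omega(S)=\{u\in\mathbb R^d:\ \text{there is }a\in\mathbb R^d\text{ with }(1-t_i)a+t_iu\in S\text{ for }i=0,\dots,d\}.$$
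*Then $|\Omega(S)|\le(d+1)\,T^d\,N^{(2d)^C}\,|S|$.*

*Proof.* The statement is invariant under rigid motions, so we may take $S=P([-1,1]^d)+[-\varepsilon,\varepsilon]^d$. For $u\in\Omega(S)$, the possible points $a$ form a compact set. Let $a(u)$ be its lexicographically smallest element.

The condition on the pair $(u,a)$ is an existential formula. The graph of $a(\cdot)$ is therefore defined by a formula with two quantifier blocks, with at most $Cd^2$ variables and inequalities, all of degree at most $N$. By Fact 1, $a(\cdot)$ is $C^1$ on an open set $\Omega^\circ$ of full measure in $\Omega(S)$.

Put $\psi_t(u)=(1-t)a(u)+tu$. If $u\in\Omega^\circ$ and $\det D\psi_t(u)\ne0$, then $u$ is isolated in its fiber under $\psi_t$. By Fact 2, each fiber has at most $N^{(2d)^C}$ such points. Since $\psi_{t_i}$ maps into $S$, the area formula gives
$$\int_{\Omega^\circ}|\det D\psi_{t_i}(u)|\,du\le N^{(2d)^C}|S|.\tag{8}$$

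For fixed $u$, the function $t\mapsto\det D\psi_t(u)$ is a polynomial of degree at most $d$. It equals $1$ at $t=1$, because $\psi_1$ is the identity. Lagrange interpolation at $t_0,\dots,t_d$ therefore yields
$$1\le T^d\sum_{i=0}^d|\det D\psi_{t_i}(u)|.$$
Integrate over $\Omega^\circ$ and apply (8). ∎

## B Convergence analysis of MDA

### B.1 Notation and useful inequalities

Let $\Lambda=dB\log(1/\kappa)/(c\epsilon p)$, so that $\Lambda\ge\max(2,\log T)$. In this section, $X\lesssim Y$ and $X=O(Y)$ mean that $\|X\|\le\Lambda^CY$, with an absolute constant $C$ that does not depend on $C_0$. Set
$$M=\lceil T^{1/36}\rceil,\qquad n=2M^{12},\qquad h=n\eta,\qquad J=M^7,\qquad r=M^{-2}.$$
Up to absolute factors, $\eta$ is $M^{-18}$, $h$ is $M^{-6}$, $Jh$ is $M$, and $nJ/T$ is $M^{-17}$. We choose $C_0$ so large that each of the finitely many hidden factors below is at most $M^{1/10}$. A *block* consists of $n$ consecutive steps.

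**Derivatives and sampling.** Let $\mathcal U$ be the complex $1/B$-neighborhood of $\mathcal B$. By Cauchy's estimates, the first three derivatives of $f(\cdot,\xi)$ and of $f$ are $O(1)$ on $\mathcal U$. Apply Hoeffding's inequality, with a union bound over starting indices and over a $1/T$-net of $\mathcal U$. This gives an event $\mathcal E$, determined by the samples and of probability at least $1-1/T$, on which
$$\sup_{z\in\mathcal U}\Big\|\frac2n\sum_{0\le l<n/2}\nabla f(z,\xi_{i+2l})-\nabla f(z)\Big\|\lesssim n^{-1/2}\lesssim h\qquad\text{for all }i\le T.\tag{9}$$
The average over a whole block is the mean of two such averages, so it obeys the same bound.

**Size of a step.** Suppose that $z_0,\dots,z_i\in\mathcal B$. Then $x_0,\dots,x_i\in\mathcal B$ by convexity, and $\|z_i-x_0\|\lesssim i\eta$ by the definition of $s_{i-1}$. Since $\delta_i\le1/(2i)$ and $\mu_i\le1-c/2$, the recursion (1) gives
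$$\|z_{i+1}-z_i\|+\|v_{i+1}\|\lesssim\eta.\tag{10}$$

**Complex schedules.** Fix $k\in[T/2,T-nJ]$ and $t\in[0,d/T]$. The *window* at $k$ consists of the $J$ blocks that start at $k,k+n,\dots,k+(J-1)n$. On this window, the quantities of Proposition 2.1 satisfy
$$|\gamma_i-1|\lesssim M^{-17},\qquad|\mu_i^*|\le3T|\g_i-1|\le T,\tag{11}$$
where $\g_i=\gamma_i$. Call a complex schedule on the window *admissible* if it has one of the following two forms.

(a) $\eta_i=\phi\,\eta_i^\circ+(1-\phi)\eta_i^*$ and $|\mu_i|\le1-c/8$, where $|\phi|\le2$ and $\eta_i^\circ\in[(1-\kappa)\eta,\eta]$.

(b) $\eta_i=\eta_i^*$ and $\mu_i=\omega\mu_i^*$, where $|\omega|\le2$.

**Lemma B.1.** *Assume that $\mathcal E$ holds. Run one block of a window with an admissible schedule, from a complex state $(z,v)$ with $\operatorname{dist}(z,\mathcal B)\le1/M$ and $\|v\|\le1/M$. Then all gradients are evaluated in $\mathcal U$, and the final state $(z^+,v^+)$ satisfies*
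$$z^+=z-h\nabla f(z)+O(h^2),\qquad v^+=O(h^2).\tag{12}$$
*The same holds for the true schedule on any block in $[T/2,T]$. The estimate for $z^+$ also holds for the composition of the plain SGD steps (2) in one block.*

*Proof.* As long as the gradients are evaluated in $\mathcal U$, each step changes $z$ by $O(\eta)$, because $\delta_i\le1/T$. In case (a), the norm of $v$ after $l$ steps is then at most $(1-c/8)^l/M+O(\eta)$. In case (b), $v$ vanishes after every other step, starting with the first. After the remaining steps it equals $\omega$ times the right side of (3), which is $O(M^{-17})$.

By induction, the evaluation points stay in $\mathcal U$. The estimate for $v^+$ follows.

For $z^+$, we make three replacements.

- Evaluating all gradients at the initial $z$ changes the result by $O(h^2+\eta)$.
- Dropping the terms in $\delta_i$ changes it by $O(n/T)$.
- Replacing $\eta_i^\circ$ by $\eta$, and $\eta_i^*$ by $2\eta$ for even $i-k$, changes it by $O(h/T+hM^{-17}+\eta)$.

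All three errors are $O(h^2)$, and (9) finishes the estimate. The true schedule has the form (a) with $\phi=1$. For plain SGD the same argument applies with $v=0$ and without the terms in $\delta_i$. ∎

### B.2 Proof of Theorem 3.1

Let $\mathcal C$ be the event that $z_0,\dots,z_T\in\mathcal B$. Call an index $k\in[T/2,T-nJ]$ *quiet* if $\|\nabla f(z_k)\|\le r^2$ and
$$\|z_{k+jn}-z_k\|+\|v_{k+jn}\|\le r^2\qquad\text{for }j=0,\dots,J.\tag{13}$$

**Most indices are quiet.** On $\mathcal E\cap\mathcal C$, the bounds (10) and (12) and the smoothness of $f$ give
$$f(z_{i+n})\le f(z_i)-\frac h2\|\nabla f(z_i)\|^2+O(h^3),\qquad T/2\le i\le T-n.$$
Sum over these $i$. The values of $f$ cancel except for $2n$ terms. The average of $\|\nabla f(z_i)\|^2$ is therefore $O(n/(hT)+h^2)=O(h^2)$, and the average of $\|\nabla f(z_i)\|$ is $O(h)$.

By (10) and (12), the left side of (13) is at most
$$h\sum_{j<J}\|\nabla f(z_{k+jn})\|+O(Jh^2).$$
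The average of this quantity over $k$ is $O(Jh^2)=O(r^2/M)$. By Markov's inequality, all but a fraction $O(1/M)$ of the indices in $[T/2,T]$ are quiet.

**Local form near a saddle.** Let
$$\Sigma=\{x\in\mathcal B:\ \|\nabla f(x)\|\le r^2,\ \lambda_{\min}(\nabla^2f(x))\le-\epsilon/2\}.$$
We will show that, for each $k\in[T/2,T-nJ]$,
$$\mathbb P(\mathcal E,\ z_k\in\Sigma,\ k\text{ is quiet})\le2/T.\tag{14}$$

Fix $k$, and condition on a sequence of samples in $\mathcal E$. Let $\mathcal N$ be a deterministic maximal $r^2$-separated subset of $\Sigma$. Its cardinality is $\exp(O(1))$.

For $\bar x\in\mathcal N$, use the coordinates $w=(z-\bar x,v)$ in an orthonormal eigenbasis of $H=\nabla^2f(\bar x)$. On $\mathbb D_r^{2d}$ we have $\nabla f(z)=H(z-\bar x)+O(r^2)$. By Lemma B.1, each block of an admissible schedule acts there as $w\mapsto Aw+G_j(w)$, where
$$A=(I-hH)\oplus0,\qquad|G_j|_\infty\le\nu,\qquad\nu\lesssim hr^2,\qquad J\nu\lesssim r/M.\tag{15}$$
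The maps $G_j$ are holomorphic in the state and in the schedule.

The blocks of plain SGD have the same form in dimension $d$, with matrix $I-hH$. They do not depend on $x_0$ or on $t$. The entries of $I-hH$ are positive, and the largest is at least $1+h\epsilon/2$.

**The exceptional initial points.** Set $\theta=c/32$ and
$$J_1=\Big\lfloor\frac{\theta J}{\log(160T^5/\kappa)}\Big\rfloor,\qquad J_2=\Big\lfloor\frac{J_1}{8\log(80T^2)}\Big\rfloor,\qquad N=\lfloor J_2h\epsilon/2\rfloor.$$
Then $M\lesssim N\le T$ and $2^N\le(1+h\epsilon/2)^{J_2}$.

Apply Lemma A.2 to the first $J_2$ blocks of plain SGD near $\bar x$. This gives an $N$-set $S_{\bar x}$. Let $\Omega=\bigcup_{\bar x\in\mathcal N}\Omega(S_{\bar x})$. This set is determined by the samples, which are independent of $x_0$. Lemma A.3 and the bound on the density of $x_0$ give
$$\mathbb P(x_0\in\Omega)\le\exp(O(1))\,2^{-N}\le1/T.$$

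Now condition also on $x_0$ and on the parameters $(\eta_i,\mu_i)$ for $i<k$. This fixes $(z_k,v_k)$. Suppose that $z_k\in\Sigma$ and that $k$ is quiet with conditional probability at least $1/T$. To prove (14), it suffices to show that $x_0\in\Omega$. Choose $\bar x\in\mathcal N$ within $r^2$ of $z_k$.

**First continuation.** The true schedule $\pi$ on the window is uniform on a box $Q$. This box has dimension at most $T$ and sides of length at least $\kappa/T$. Let $Y\subset Q$ be the set of schedules for which $k$ is quiet, so that $|Y|\ge|Q|/T$.

Fix $t\in[0,d/T]$ and $\omega\in[0,T^{-2}]$, and let $\pi^*$ be the schedule $(\eta_i^*,\omega\mu_i^*)$. With $\rho=1-4\theta=1-c/8$, define
$$\phi(\zeta)=\frac1\rho\cdot\frac{\rho-\zeta}{1-\rho\zeta},\qquad\pi(\zeta)=\phi(\zeta)\,\pi+(1-\phi(\zeta))\,\pi^*.$$
Then $\pi(0)=\pi$ and $\pi(\rho)=\pi^*$. On the unit disc we have $|\phi|<1/\rho$. By (11), the entries $\mu_i$ of $\pi(\zeta)$ have modulus at most
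$$(1-c/2)/\rho+3/T\le1-c/8.$$
Thus $\pi(\zeta)$ is admissible of type (a) for all $|\zeta|<1$.

For real $\zeta\in[0,\kappa/T^4]$ we have $0\le1-\phi(\zeta)\le\zeta$. The schedule $\pi(\zeta)$ is then uniform on a box $Q_\zeta$ with $|Q_\zeta|\le|Q|$, whose faces are within $2\zeta$ of those of $Q$. Hence $|Q\setminus Q_\zeta|\le4|Q|/T^2$, and
$$\mathbb P(\pi(\zeta)\in Y)\ge1/T-4/T^2\ge1/(2T).$$
By Fubini's theorem, there are a schedule $\pi\in Q$ and a compact set $E\subset[0,\kappa/T^4]$ such that $|E|\ge\kappa/(4T^5)$ and $\pi(\zeta)\in Y$ for all $\zeta\in E$.

Apply Lemma A.1 with $b=2r^2$. Its hypotheses hold by (13) and (15), and $b'\lesssim r/M$. Evaluating at $\zeta=\rho$ shows that the orbit with schedule $\pi^*$ satisfies $|w_j|_\infty\lesssim r/M$ for $j\le J_1$. This bound is uniform in $t$ and in $\omega\in[0,T^{-2}]$.

**Second continuation.** Keep $t$ fixed, and consider the schedules of type (b) with $\omega=2\zeta$. By the previous step, Lemma A.1 applies to their first $J_1$ blocks with $E=[0,T^{-2}/2]$, with $b\lesssim r/M$, and with $1/8$ in place of $\theta$. At $\zeta=1/2$, it shows that the schedule $(\eta_i^*,\mu_i^*)$ keeps $|w_j|_\infty\lesssim r/M$ for $j\le J_2$.

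By Proposition 2.1, this schedule runs plain SGD from $(1-t)z_k+tx_0$. That starting point is within $O(r^2)$ of $\bar x$. The SGD orbit therefore stays within $r/8$ of $\bar x$ at all block boundaries up to the $J_2$-th. It follows that
$$(1-t)z_k+tx_0\in S_{\bar x}\qquad\text{for all }t\in[0,d/T].$$
Thus $x_0\in\Omega(S_{\bar x})\subset\Omega$, which proves (14).

**Completing the bound.** Suppose that $\mathcal C$ holds, that $K$ is quiet, and that $z_K\notin\Sigma$. Then $\lambda_{\min}(\nabla^2f(z_K))>-\epsilon/2$ and $\|x_K-z_K\|\le r^2$, so $x_K$ is an $\epsilon$-SOSP. Therefore
$$\mathbb P(\mathcal E^c)+\mathbb P(\mathcal E,\ \mathcal C,\ x_K\text{ is not an }\epsilon\text{-SOSP})\le\frac1T+O\Big(\frac1M\Big)+\frac2T\le p.\tag{16}$$
This proves the first statement.

**Confinement.** Assume (4) and $\|x_0\|\le R-1$. By (16), it remains to show that $\mathcal E$ implies $\mathcal C$. Divide the run into blocks starting at time $0$. We show by induction that each block starts at a point $z$ with $\|z\|\le R-1/4$.

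By (10), the iterates of such a block stay within $O(h)$ of $z$, and hence in $\mathcal B$. If $\|z\|\le R-1/2$, the induction step follows. Otherwise, $\langle z,z_i-x_0\rangle\ge0$ throughout the block. By (9) and (10),
$$z^+-z=-h\nabla f(z)-\sum_i\delta_i(z_i-x_0)+O(h^2).$$
Together with (4) and $\|z^+-z\|\lesssim h$, this gives $\|z^+\|^2\le\|z\|^2-2h+O(h^2)<\|z\|^2$. ∎

## C Proof of Theorem 4.1

Put $q_{d+1}=0$. Differentiation gives $\partial_iF=x^{(i)}m_i$, where
$$m_i=40(1-q_{i-1})^2-4(1-q_i)(1+20q_{i+1}),$$
and
$$\partial_i^2F=40(1-q_{i-1})^2+(12q_i-4)(1+20q_{i+1}).$$

**The landscape.** Let $x$ be an $\epsilon$-SOSP with $\epsilon\le1/20$. We show by induction that $|1-q_i|\le\epsilon$ for all $i$. If this holds for $i-1$, then $40(1-q_{i-1})^2\le2\epsilon$. If $q_i\le1/4$, we would have $\partial_i^2F\le2\epsilon-1<-\epsilon$. So $|x^{(i)}|>1/2$, which gives $|m_i|\le2\epsilon$ and then $|1-q_i|\le\epsilon$. In particular, $F(x)\le22d\epsilon^2$.

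**Upper bound for MDA.** Using $q_i(q_i-1)\ge-1/4$, we get
$$\langle\nabla F(x),x\rangle\ge\sum_i(4q_i^2-24q_i)\ge4\|x\|^2\big(\|x\|^2/d-6\big).$$
Thus (4) holds with $R=1+\sqrt{7d}$. Assumptions 1 and 2 hold with $B$ polynomial in $d$. Theorem 3.1 now proves (ii).

**Invariant region for SGD+M.** Since $F$ is even in each coordinate, we may assume that $x_0\ge0$. Consider scalars with $x'=(1-c)x+cz'$ and $0<c\le1$. We use two implications.

1. If $z\ge x/2\ge0$ and $z'\ge z-cx/4$, then $z'\ge x'/2\ge0$. Indeed $z'\ge(2-c)x/4$, so $2z'-x'\ge c^2x/4$.
2. If also $z\le2x$ and $z'\le z+cx/4$, then $z'\le2x'$. Indeed $2x'-z'=2(1-c)x+(2c-1)z'$. This is non-negative for $c\ge1/2$, and at least $7cx/4$ for $c<1/2$.

On $[0,1]^d$, each coordinate $g$ of $\nabla F(x)+\alpha_kx$ satisfies $|g|\le85x^{(i)}$ and $g\ge-168(1-x^{(i)})$. Recall that $\eta_k\le c_{k+1}/1000$. Apply both implications to each coordinate pair $(x,z)$, and apply the first to $(1-x,1-z)$. By induction, every coordinate satisfies
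$$0\le x\le1,\qquad x/2\le z\le2x,\qquad1-z\ge(1-x)/2$$
at all times.

**Growth of the waiting times.** Let $k_i$ be the first time at which some coordinate $l\ge i$ of $z_k$ exceeds $1/20$. Then $k_1\le k_2\le\dots\le k_d$. Put $\tau_i=\sum_{k<k_i}\eta_k$.

Before time $k_i$, we have $q_l\le0.01$ for all $l\ge i$. It follows that $m_l\ge-4.8$ for $l\ge i$, and that $m_l\ge34$ for $l>i$. In one step, the coordinates $l\ge i$ of $z$ are therefore multiplied by at most $1+10\eta_k$. Those with $l>i$ are multiplied by at most $1-17\eta_k$.

Suppose that $k_i$ is finite. Since every coordinate starts at or below $1/40$, we obtain $10\tau_1\ge\log2$ and
$$10(\tau_j-\tau_{j-1})-17\tau_{j-1}\ge\log2\qquad\text{for }2\le j\le i.$$
Hence $k_i\ge1000\tau_i\ge69\cdot2.7^{\,i-1}>2^i$. The bound $k_i>2^i$ also holds when $k_i$ is infinite.

For $k\le2^d$ we thus have $q_d\le0.01$, so $x_k$ is not a $\frac1{20}$-SOSP. For $k\le2^{d/2}$, at least $d/2$ coordinates have $q_l\le0.01$, so $F(x_k)\ge0.49\,d$. This proves (i). ∎
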